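# Exact Dimension Estimation at Any Gaussian Noise Level for Manifolds with Low-Degree Retractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for estimating the dimension $d$ of a curved manifold in $\mathbb R^D$ usually require exponentially many samples and little or no noise. We remove both requirements for manifolds that have a retraction of bounded degree: a polynomial map that fixes the manifold and whose Jacobian there projects onto the tangent space. Spheres, tori, orthogonal groups and flat spaces have such a map, and they keep one when unknown features of bounded degree are added. We show that $d$ is the value of a bilinear game between two autoencoders, which can be solved from low-order moments by one linear system. For fixed degree, condition parameters polynomial in $d$, and isotropic Gaussian noise of unknown level at most $\bar\sigma$, this gives the exact dimension in polynomial time from $\mathrm{poly}(d,\bar\sigma)(1+\bar\sigma^4D)$ samples. The bound $\bar\sigma$ may be arbitrarily large, and the dependence on $D$ is optimal. Low-degree equations cannot replace the retraction: we construct two well-conditioned manifolds of dimensions $d$ and $d+2$, defined by the same quadrics, that take $2^{\Omega(\sqrt d)}$ samples to distinguish at a constant noise level.

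## 1. Introduction

High-dimensional data often have few degrees of freedom, and a basic task is to count them. Farahmand, Szepesvári and Audibert (2007) gave a finite-sample analysis of a nearest-neighbor estimator of the dimension $d$ of a manifold in $\mathbb R^D$. They called it *manifold-adaptive* because its sample complexity does not involve $D$. Their bound needs at least of order $2^d$ samples, all lying exactly on the manifold. They closed by asking whether manifold learning is possible under noise.

One of their motivating examples makes the question concrete. A vector $Z$ with $d$ degrees of freedom is extended by many derived features $\phi(Z)$. Suppose that we see the result in an unknown orthonormal basis $U$ and with Gaussian noise:
$$Y=U(Z,\phi(Z))+\sigma W. \tag{1}$$
If $\phi$ is linear, principal component analysis finds $d$ efficiently at any noise level. If $\phi$ is quadratic or cubic, it counts the features as well. Neighbors are of little help: a sample of polynomial size typically contains no close pairs, and the noise vector may be much longer than the radius of curvature.

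In this paper we show that, for polynomial features of bounded degree and under explicit conditioning assumptions, the nonlinear problem also has a polynomial-time solution. Its sample complexity depends on $D$ just as in the linear case. The algorithm does not learn $\phi$ or $U$, and it never locates a point of the manifold. It applies to any well-conditioned distribution on a manifold with a low-degree retraction. On this class we determine the minimax sample complexity for $\sigma\ge1$, up to constants in one factor and one exponent. We also show that the corresponding statement fails for manifolds that merely have low-degree equations.

The finite-sample results of Kim et al. (2019), Block et al. (2022) and Grillet and Souto (2022) concern noiseless data, and their sample bounds grow exponentially with $d$ or $D$. Local spectral methods (Little et al., 2017) tolerate noise that is small relative to the scale of curvature. Koltchinskii (2000) treated known noise by deconvolution in fixed dimension. Fefferman et al. (2023) reconstruct an entire manifold in convex position at any noise level, with a sample bound exponential in $\sigma^2$. Chen et al. (2023) learn certain polynomial images of rotation-invariant inputs in polynomial time, after a random perturbation of the coefficients.

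The closest work fits polynomial equations to the data (Breiding et al., 2018). Without noise, the rank of their Jacobian at a sample point reveals the codimension. González-Sanz et al. (2025) estimate the equations under Gaussian noise of known covariance by debiasing the moment matrix, and prove asymptotic guarantees in fixed dimension. We use the same debiasing. The difficulty that remains is to pass from moments to dimension. Under large noise there is no clean point at which to evaluate a Jacobian, and computing the dimension from equations alone is intractable in general (Koiran, 1999). Our main contribution is a way to make this step.

## 2. Algorithm

We observe independent copies of $Y=X+\sigma W$. The law $\mu$ of $X$ has a density with respect to the volume measure of a smooth submanifold $M\subset\mathbb R^D$ of dimension $1\le d<D$. The manifold need not be compact or connected. The vector $W\sim N(0,I_D)$ is independent of $X$, and only a bound $\bar\sigma\ge\sigma$ is known.

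We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, $g'$ for the Jacobian of $g$, and $\|F\|_\mu^2=\mathbb E|F(X)|^2$. Let $\mathcal P_k$ be the space of polynomial maps $\mathbb R^D\to\mathbb R^D$ of degree at most $k$. For a polynomial map $g=\sum_\alpha c_\alpha x^\alpha$ put
$$\|g\|^2=\sum_\alpha\alpha!\,|c_\alpha|^2=\sum_j|g^{(j)}(0)|^2/j!.$$
The second expression shows that, for $g$ of degree at most $k$ and linear $A_0,A_1$,
$$\|A_0\circ g\circ A_1\|\le\|A_0\|_{\rm op}\max(1,\|A_1\|_{\rm op})^k\,\|g\|. \tag{2}$$
The letters $c,C$ denote positive universal constants that may change from line to line.

Call a $C^1$ map $g_*$ a (first-order) *retraction* onto $M$ if, for every $x\in M$, we have $g_*(x)=x$ and the range of $g_*'(x)$ lies in $T_xM$. Then $g_*'(x)$ is a projection onto $T_xM$, in general an oblique one, so its trace is $d$. The unit sphere has the retraction $x(3-|x|^2)/2$. In (1) with $Z\in\mathbb R^d$, let $\Pi$ be the linear map that reads off $Z$ from the noiseless point. Then $U(\Pi x,\phi(\Pi x))$ is a retraction.

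The idea of the algorithm is the following. Let $\mathcal A$ be the affine space of all maps in $\mathcal P_k$ that fix $M$ pointwise. These are perfect autoencoders with no bottleneck constraint, and the identity is one of them. Consider the symmetric bilinear form
$$\beta(g,h)=\mathbb E\operatorname{tr}\big(g'(X)h'(X)\big).$$
If $h\in\mathcal A$, then $h'(x)$ is the identity on $T_xM$. Hence $h'g_*'=g_*'$ on $M$, and $\beta(g_*,h)=d$. So if $\mathcal P_k$ contains a retraction, then
$$d=\min_{g\in\mathcal A}\ \sup_{h\in\mathcal A}\ \beta(g,h), \tag{3}$$
because either player can force the payoff $d$ by playing $g_*$. The game never refers to tangent spaces. Once the constraint is replaced by a penalty, it involves only moments of $X$ of order at most $2k$.

Reading a dimension from an optimal denoiser is a familiar idea (Wu and Verdú, 2011), and Shocher et al. (2024) train a network adversarially against its own composition. We have not seen (3) before. It is useful because it accepts any oblique projection, whereas the orthogonal one, which an optimal denoiser approximates, is usually not polynomial even in (1).

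The estimator has three steps. Its parameters are specified in Section 4 and the appendix.

**Step 1 (reduction).** If $D<2m$, skip this step. Otherwise form the empirical second-moment matrix of $n_1$ samples. Let $\omega_1\ge\omega_2\ge\dots$ be its eigenvalues, and let the columns of $V$ be its top $m$ eigenvectors. Apply $A=\sqrt{1+\omega_m}\,V^\top$ to all further samples and continue in $\mathbb R^m$.

**Step 2 (moments).** For a polynomial $p$, let $\hat{\mathbb E}_t[p]$ be the sample mean of $(e^{-t\Delta/2}p)(Y)$, where $\Delta$ is the Laplacian. Run upward through a grid in $[0,\bar\sigma^2]$. Stop at the first point $\hat t$ at which the quadratic form
$$q_t(F)=\hat{\mathbb E}_t\big[|F|^2-\theta|F'|^2\big]+\theta^2\|F\|^2,\qquad F\in\mathcal P_k,$$
fails to be positive semidefinite. If $\sigma$ is known, take $\hat t=\sigma^2$ instead. Put $\hat{\mathbb E}=\hat{\mathbb E}_{\hat t}$. This step combines the variance estimator of Lindsay (1989) with the gradient normalization of Taubin (1991).

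**Step 3 (game).** With $\hat Q(g)=\hat{\mathbb E}\big[\lambda|g-\mathrm{id}|^2+\gamma|g'|^2\big]+\eta\|g\|^2$, compute
$$\hat v=\min_{g\in\mathcal P_k}\max_{h\in\mathcal P_k}\Big\{\hat{\mathbb E}\big[\operatorname{tr}(g'h')\big]+\hat Q(g)-\hat Q(h)\Big\} \tag{4}$$
and round it to the nearest integer. The objective is quadratic, so its saddle point solves one linear system.

A run in which some step is undefined returns $0$. The estimate $\hat d$ is the majority vote of $C\ln(2/\delta)$ independent runs.

## 3. Main Results

The difficulty of an instance is measured by a degree $k\ge1$ and a condition parameter $B\ge2$. Both are given to the algorithm.

**Assumption 1.**

1. *$M$ has a retraction $g_*\in\mathcal P_k$ with $\|g_*\|\le B^k$.*
2. *$|\beta(g_*,F)|\le B^k\|F\|_\mu$ for all $F\in\mathcal P_k$.*
3. *$\mathbb E|X|^{4k}\le B^{4k}$.*
4. *The nonzero eigenvalues of $\mathbb E XX^\top$ are at least $B^{-2}$.*

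Part 2 prevents $\mu$ from concentrating near a set of lower dimension. Suppose that $M$ is compact without boundary and that $\mu$ has a smooth positive density $\rho$. The columns $v_a$ of $g_*'$ are tangent fields, so the divergence theorem gives
$$\beta(g_*,F)=-\sum_a\mathbb E\big[F_a\operatorname{div}_M(\rho v_a)/\rho\big]. \tag{5}$$
Part 2 then follows from a bound of Fisher-information type. We assume no bound on the reach or volume of $M$ and no lower bound on the density.

**Theorem 1.** *Under Assumption 1, for every unknown $\sigma\le\bar\sigma$, the estimator satisfies $\mathbb P(\hat d\ne d)\le\delta$ using*
$$n=\Big(CB^4\bar\sigma^4D+\big(kB(1+\bar\sigma)\big)^{Ck}\Big)\ln(2/\delta)$$
*samples. If only parts 1–3 hold, the same is true with Step 1 omitted and $n=(kBD(1+\bar\sigma))^{Ck}\ln(2/\delta)$. In both cases the number of arithmetic operations and eigendecompositions is polynomial in $n$ and $D$.*

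Enriched data satisfy the assumption with $B$ polynomial in $d$. Below, a Stiefel manifold is a set $\{z\in\mathbb R^{a\times b}:z^\top z=I\}$ with $a\ge\max(b,2)$. Products of these include spheres, tori and orthogonal groups. The constant $C_\ell$ depends only on $\ell$.

**Corollary 2.** *Let $Z$ be isotropic log-concave in $\mathbb R^d$, or uniform on a $d$-dimensional product of Stiefel manifolds. Let $X=U(Z,\phi(Z))\in\mathbb R^D$ with $D>d$, where $U$ is orthogonal and $\phi$ is a polynomial map of degree at most $\ell\ge1$. Suppose that $\|\phi\|\le R$ with $R\ge2$, and that $d\le\bar d$. Knowing only $\ell,R,\bar d,\bar\sigma$, the estimator finds $d$ with probability at least $1-\delta$ from*
$$\big(\bar dRD(1+\bar\sigma)\big)^{C_\ell}\ln(2/\delta)$$
*samples. If also the nonzero eigenvalues of $\mathbb EXX^\top$ are at least $R^{-2}$, then*
$$\big(\bar dR(1+\bar\sigma)\big)^{C_\ell}(1+\bar\sigma^4D)\ln(2/\delta)$$
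*samples suffice.*

The features need not be generic, and the input law is unknown. When $\sigma$ is known, the retraction need only be close to a polynomial.

**Theorem 3.** *Let $\sigma$ be known, and assume part 3 of Assumption 1. Let $g_*$ be a $C^1$ retraction onto $M$. Suppose that, for a known $J\in[1,B^k]$,*
$$\|g_*'\|_\mu\le J,\qquad|\beta(g_*,F)|\le J\|F\|_\mu\quad(F\in\mathcal P_k).$$
*Suppose also that some $g_0\in\mathcal P_k$ with $\|g_0\|\le B^k$ satisfies*
$$\max\big(\|g_0-g_*\|_\mu,\ \|g_0'-g_*'\|_\mu\big)\le1/(10J).$$
*Then Steps 2 and 3, with voting, find $d$ with probability at least $1-\delta$ using $(kBD(1+\sigma))^{Ck}\ln(2/\delta)$ samples and operations.*

Every compact smooth manifold without boundary, with a smooth positive density, qualifies for some $k,B,J$. Indeed, take $g_*$ equal to the nearest-point projection near $M$. By (5), $J$ can be chosen independently of $k$, and polynomials approximate $g_*$ in $C^1$ on compact sets. The degree obtained in this way may be large.

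The degree is small for the coordinatewise features $(z,\sin z,z^2,z^3)$ of Farahmand et al., applied to a standard normal $Z\in\mathbb R^d$. Gaussian integration by parts allows $J=6\sqrt d$. Replacing the sine by its Taylor polynomial of degree $k\ge3$ makes both errors at most $\sqrt{d2^k/k!}$. So $k=O(\ln 2d)$ suffices, and the cost is quasi-polynomial.

Both terms in Theorem 1 are necessary.

**Theorem 4.** *Let $k\ge3$, $D\ge2d+2$ and $B\ge C\sqrt{d+k}$, and let $\sigma>0$ be known. Suppose that an estimator is correct with probability at least $3/4$ on all instances of Assumption 1 of dimension $d$ or $d+1$. Then its sample size satisfies $n\ge cB^4\sigma^4D$. If $\sigma\ge1$, then also $n\ge(cB\sigma)^{2k+2}$.*

In this range of parameters, for $\sigma\ge1$, the minimax sample complexity at constant confidence is therefore
$$\Theta(B^4\sigma^4D)+(B\sigma)^{\Theta(k)}.$$
For fixed $k$ and $B$ in this range, a sample size independent of $D$ is possible exactly when $\sigma=O(D^{-1/4})$.

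A retraction supplies the equations $g_*(x)=x$, so one may ask whether low-degree equations alone would do. They would not, even with unlimited computation.

**Theorem 5.** *There is a universal $\sigma_0$ with the following property. For every integer $L\ge1$, put $d=36L^2$ and $D=24d$. There is a quadratic map $F$ on $\mathbb R^D$, with $O(d)$ components and bounded coefficients, whose zero set is the disjoint union of two compact connected manifolds $M_0,M_1$ of dimensions $d$ and $d+2$. Moreover:*

1. *Both manifolds lie in the ball of radius $\sqrt D$ and have reach at least $cd^{-3/2}$. At each of their points $x$, we have $|F'(x)u|\ge cd^{-3/2}|u|$ for all normal vectors $u$.*
2. *One noiseless sample distinguishes their uniform distributions. For $\sigma\ge\sigma_0$, any test that is correct with probability at least $3/4$ under each of them needs $n\ge2^{\sqrt d/6-1}$.*

## 4. Proofs

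Theorems 1 and 3 follow from three lemmas. These and the remaining statements are proved in the appendix. Put
$$K=\big(2kBD(1+\bar\sigma)\big)^k.$$
The first lemma is a stable form of (3).

**Lemma 1.** *Let $\lambda,\eta>0$ and $\gamma\ge0$. Suppose that $g_0\in\mathcal P_k$ satisfies*
$$|\beta(g_0,h)-d|\le J\|h-\mathrm{id}\|_\mu+\varepsilon\|h'\|_\mu\qquad(h\in\mathcal P_k). \tag{6}$$
*Suppose that $|\hat{\mathbb E}[x^\alpha]-\mathbb EX^\alpha|\le\eta K^{-C}/(1+\lambda+\gamma)$ for $|\alpha|\le2k$, with $C$ large enough. Then the game (4) is strongly convex-concave and, with $0/0=0$,*
$$|\hat v-d|\le\frac{J^2}{4\lambda}+\frac{\varepsilon^2}{4\gamma}+\lambda\|g_0-\mathrm{id}\|_\mu^2+\gamma\|g_0'\|_\mu^2+2\eta(\|g_0\|^2+D). \tag{7}$$

Steps 2 and 3 use part 1 of Assumption 1 only through its consequence
$$g_*\in\mathcal P_k,\quad\|g_*\|\le B^k,\quad g_*(X)=X\ \text{ and }\ \operatorname{tr}g_*'(X)=d<D\ \text{ a.s.} \tag{8}$$

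**Lemma 2.** *Assume part 3 of Assumption 1. Assume also that (8) holds or that $\sigma$ is known. For $\zeta\in(0,1)$, Step 2 can be run with $(K/\zeta)^C$ samples and operations so that, with probability at least $0.9$, $|\hat{\mathbb E}[x^\alpha]-\mathbb EX^\alpha|\le\zeta$ for all $|\alpha|\le2k$.*

**Lemma 3.** *Let Assumption 1 hold. Put $m=\lfloor B^4\rfloor+1$ and $\kappa=6B^2(B^2+\bar\sigma^2+1)$, and suppose that $D\ge2m$. Let $n_1\ge CB^4\bar\sigma^4D+(B(1+\bar\sigma))^C$. With probability at least $0.9$, the matrix $A$ of Step 1 has the following properties. For a fresh sample, $AY$ is $AX$ plus independent isotropic Gaussian noise of level at most $1+\bar\sigma^2$. The vector $AX\in\mathbb R^m$ satisfies (8) and parts 2 and 3 of Assumption 1, for a suitable map, with $\kappa^2B$ in place of $B$.*

*Proof of Theorem 1.* First omit Step 1. By (8) and part 2,
$$|\beta(g_*,h)-d|=|\beta(g_*,h-\mathrm{id})|\le B^k\|h-\mathrm{id}\|_\mu.$$
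Thus (6) holds with $g_0=g_*$, $J=B^k$ and $\varepsilon=0$. Take $\lambda=5J^2$, $\gamma=0$ and $\eta=1/(20K^2)$. Since $B^{2k}+D\le K^2$, the right side of (7) is at most $1/20+1/10$. The accuracy required by Lemma 1 is $K^{-C}$, and Lemma 2 provides it from $K^C$ samples. So one run is correct with probability at least $0.9$.

Now assume part 4 as well. If $D<2m$, then already $K\le(kB(1+\bar\sigma))^{Ck}$. Otherwise Lemma 3 lets us repeat the argument with $(D,B,\bar\sigma)$ replaced by $(m,\kappa^2B,1+\bar\sigma^2)$, and the new $K$ obeys the same bound. One run is then correct with probability at least $0.8$. In both cases Hoeffding's inequality bounds the error probability of the vote by $\delta$. ∎

*Proof of Theorem 3.* As above, $|\beta(g_*,h)-d|\le J\|h-\mathrm{id}\|_\mu$. By Cauchy–Schwarz, $|\beta(g_0-g_*,h)|\le\|h'\|_\mu/(10J)$. So (6) holds with $\varepsilon=1/(10J)$. Take $\bar\sigma=\sigma$, $\lambda=5J^2$, $\gamma=1/(20J^2)$ and $\eta=1/(20K^2)$. The five terms in (7) are at most $0.05$, $0.05$, $0.05$, $0.061$ and $0.1$, which sum to less than $1/2$. Lemma 2 and voting finish the proof. ∎

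## 5. Conclusions

For well-conditioned distributions on manifolds with a retraction of bounded degree, the exact dimension can be computed at polynomial cost under isotropic Gaussian noise of any level. For manifolds given only by well-conditioned quadratic equations, constant noise can make the task require superpolynomially many samples.

Our results concern the dimension and do not reconstruct the manifold. We have not optimized the exponents or run experiments. It remains open whether the original coordinates in (1) can also be recovered in polynomial time, and whether an unknown anisotropic noise covariance can be allowed.

## A. Proof of Lemma 1

A map $g\in\mathcal P_k$ has at most $DK$ scalar coefficients, so their absolute values sum to at most $\sqrt{DK}\|g\|$. For $g'$ the corresponding sum is at most $k$ times as large. Hence, if a linear functional $\Lambda$ satisfies $|\Lambda(x^\alpha)|\le\zeta$ for $|\alpha|\le2k$, then
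$$|\Lambda\langle g,h\rangle|,\quad|\Lambda\langle g',h'\rangle|,\quad|\Lambda\operatorname{tr}(g'h')|\ \le\ k^2DK\zeta\,\|g\|\|h\|. \tag{9}$$

Let $\hat\Gamma(g,h)$ be the objective in (4). Define $\Gamma$ and $Q$ in the same way with true expectations. Apply (9) to $\hat{\mathbb E}-\mathbb E$ and use $\|\mathrm{id}\|^2=D$. By the assumed accuracy, the quadratic part of $\hat Q$ is at least $\frac\eta2\|\cdot\|^2$, so the game is strongly convex-concave. For the same reason,
$$|\hat\Gamma(g,h)-\Gamma(g,h)|\le\tfrac\eta2\big(\|g\|^2+\|h\|^2+D\big).$$

Fix $h$, and put $u=\|h-\mathrm{id}\|_\mu$ and $w=\|h'\|_\mu$. By (6) and the symmetry of $\beta$, both $\hat\Gamma(g_0,h)-d$ and $d-\hat\Gamma(h,g_0)$ are at most
$$(Ju-\lambda u^2)+(\varepsilon w-\gamma w^2)-\tfrac\eta2\|h\|^2+Q(g_0)+\tfrac\eta2(\|g_0\|^2+D).$$
This is bounded by the right side of (7). The lemma follows because
$$\inf_h\hat\Gamma(h,g_0)\le\hat v\le\sup_h\hat\Gamma(g_0,h).\qquad∎$$

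## B. Proof of Lemma 2

Put $\mathbb E_t[p]=\mathbb E(e^{-t\Delta/2}p)(Y)$. Averaging over noise of variance $u$ acts on polynomials as $e^{u\Delta/2}$. Therefore
$$\mathbb E_t[p]=\mathbb E\,p\big(X+\sqrt{\sigma^2-t}\,W\big)\qquad(t\le\sigma^2).$$

We have $\mathbb E|Y|^{4k}\le(B+\bar\sigma\sqrt{D+4k})^{4k}\le K^4$, and there are at most $K^2$ monomials of degree at most $2k$. By Chebyshev's inequality, $K^C/\xi^2$ samples estimate all these moments of $Y$ within $\xi$, with probability at least $0.9$. Assume that this happens.

For $|\alpha|\le2k$, the absolute coefficients of $\Delta^jx^\alpha$ sum to at most $(2k)^{2j}$, and $\Delta^jx^\alpha=0$ for $j>k$. It follows that
$$\big|\hat{\mathbb E}_t[x^\alpha]-\mathbb E_{t'}[x^\alpha]\big|\le K^C\big(\xi+|t-t'|\big)\qquad(t,t'\in[0,\bar\sigma^2]). \tag{10}$$
For known $\sigma$, take $t=t'=\sigma^2$ and $\xi=\zeta K^{-C}$.

For unknown $\sigma$, let $\theta<1/(2DK^2)$ and $\xi=\theta^2K^{-C}$, and use the grid of multiples of $\xi$. By (9) and (10), whenever $|t-t'|\le\xi$,
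$$\big|(\hat{\mathbb E}_t-\mathbb E_{t'})\big[|F|^2-\theta|F'|^2\big]\big|\le\theta^2\|F\|^2. \tag{11}$$

The search does not stop too early. By the Hermite expansion, every polynomial $p$ of degree at most $k$ satisfies $\mathbb E|\nabla p(W)|^2\le k\,\mathbb Ep(W)^2$. Applying this conditionally on $X$ gives
$$(\sigma^2-t)\,\mathbb E_t\big[|F'|^2\big]\le k\,\mathbb E_t\big[|F|^2\big]\qquad(t\le\sigma^2).$$
Together with (11), this shows that $q_t\ge0$ for $t\le\sigma^2-k\theta$.

Nor does it stop too late. Let $t$ be the last grid point not exceeding $\sigma^2$, and take $F=\mathrm{id}-g_*$. By (8), $\|F\|\le K$, $F(X)=0$ and $|F'(X)|^2\ge(D-d)^2/D\ge1/D$. Using (11) with $t'=\sigma^2$,
$$q_t(F)\le-\theta/D+2\theta^2K^2<0.$$

Thus $|\hat t-\sigma^2|\le k\theta$. By (10), the moment errors are at most $K^C\theta$. It remains to choose $\theta=\zeta K^{-C}$ with $C$ large enough. ∎

## C. Proof of Lemma 3

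Let $S$ be the range of $\mathbb EXX^\top$, and let $r=\dim S$. Parts 3 and 4 give $r\le B^4<m$. Almost surely $X\in S$. Also $T_XM\subset S$ almost surely, since the gradient of a smooth function on $M$ vanishes almost everywhere on its zero set. In particular $d\le r<m$. Put $b=B^{-2}$ and $a=B^2+\bar\sigma^2+1$, so that $\kappa=6a/b$.

**The spectrum.** In coordinates adapted to $S\oplus S^\perp$, the data matrix is $\mathbf Y=[\mathbf Y_S,\ \sigma\mathbf W]$. Here $\mathbf W$ is an $n_1\times(D-r)$ standard Gaussian matrix independent of $\mathbf Y_S$. Let $\hat\Sigma=\mathbf Y^\top\mathbf Y/n_1$, with diagonal blocks $\Sigma_S$ and $N$.

Since $\mathbb E|\Sigma_S-\mathbb E\Sigma_S|^2\le C(B^4+\bar\sigma^4r^2)/n_1$, with probability at least $0.95$ we have
$$(\sigma^2+3b/4)I\preceq\Sigma_S\preceq aI.$$

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). With probability at least $1-2e^{-t^2/2}$, a $p\times q$ standard Gaussian matrix $G$ satisfies
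$$\sqrt p-\sqrt q-t\le|Gu|\le\sqrt p+\sqrt q+t$$
for all unit vectors $u$.

Choose an $m$-dimensional subspace $H\subset\mathbb R^{n_1}$ that depends only on $\mathbf Y_S$ and contains its column space. Apply the bound with $t=4$ to $\mathbf W$ and to the restriction of $\mathbf W^\top$ to $H$. Write $\nu=\sigma^2(D-r)/n_1$. When the squares are expanded, the error terms are at most $C\sigma^2\sqrt{D/n_1}$, which is at most $b/8$ by the choice of $n_1$. So, with probability at least $0.99$,
$$\|N\|_{\rm op}\le\nu+\sigma^2+b/8,\qquad\sigma^2|\mathbf W^\top u|^2/n_1\ge\nu-b/8\quad(u\in H,\ |u|=1).$$

The matrix $(\mathbf Y_S\mathbf Y_S^\top+\sigma^2\mathbf W\mathbf W^\top)/n_1$ has the same nonzero eigenvalues as $\hat\Sigma$. Apply the Courant–Fischer theorem to it on $H$ and on the column space of $\mathbf Y_S$, and to $\hat\Sigma$ on $S^\perp$. This gives
$$\nu-b/8\le\omega_m\le\|N\|_{\rm op},\qquad\omega_r\ge\|N\|_{\rm op}+b/2.$$
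With $s^2=1+\omega_m$, it follows that $\|N\|_{\rm op}\le s^2+\sigma^2\le as^2$.

**The map $A$.** The noise in $AY$ is isotropic with level $s\sigma$. Since $\sigma^2\nu\le1$,
$$s^2\sigma^2\le\sigma^2(2+\sigma^2+\nu)\le(1+\sigma^2)^2.$$
For $x\in S$ we have $|Ax|^2\le|x|^2+x^\top\hat\Sigma x\le(1+a)|x|^2$.

For a lower bound, let $v$ be a unit vector in the span of the top $r$ eigenvectors, and let $v_S$ be its projection onto $S$. Then
$$\|N\|_{\rm op}+b/2\le v^\top\hat\Sigma v\le\big(\sqrt a\,|v_S|+\|N\|_{\rm op}^{1/2}\big)^2\le\|N\|_{\rm op}+3as|v_S|.$$
So the orthogonal projection between these two $r$-dimensional spaces has all singular values at least $1/(\kappa s)$. The same holds for its adjoint. Therefore
$$|x|/\kappa\le|Ax|\le\kappa|x|\qquad(x\in S).$$

**The assumptions.** Let $P_S$ be the orthogonal projection onto $S$. Put $A_0=AP_S$, and let $A_1$ be its pseudoinverse. Both have operator norm at most $\kappa$, and $A_1A_0=P_S$. Define $\tilde g=A_0\circ g_*\circ A_1$. By (2), $\|\tilde g\|\le(\kappa^2B)^k$. Almost surely $\tilde g(AX)=AX$ and
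$$\operatorname{tr}\tilde g'(AX)=\operatorname{tr}\big(P_Sg_*'(X)\big)=d.$$
This proves (8). For a polynomial map $F:\mathbb R^m\to\mathbb R^m$ of degree at most $k$,
$$\big|\mathbb E\operatorname{tr}\big(\tilde g'(AX)F'(AX)\big)\big|=|\beta(g_*,A_1\circ F\circ A_0)|\le\kappa B^k\big(\mathbb E|F(AX)|^2\big)^{1/2}.$$
This proves part 2. Part 3 follows from $|AX|\le\kappa|X|$. ∎

## D. Proof of Corollary 2

We verify parts 1–3 with $k=3\ell$ and $B=(\bar dR)^{C_\ell}$. Both claims then follow from Theorem 1.

The input $Z$ lies in $\mathbb R^p$ with $p\le4d$. Put $f(z)=U(z,\phi(z))$, and let $\Pi x$ be the first $p$ coordinates of $U^\top x$. In the log-concave case let $\psi=\mathrm{id}$. In the Stiefel case let $\psi$ act on each factor by $z\mapsto z(3I-z^\top z)/2$. On the manifold its derivative is
$$v\mapsto v-z(v^\top z+z^\top v)/2,$$
the orthogonal projection onto the tangent space.

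In both cases $g_*=f\circ\psi\circ\Pi$ is a retraction of degree at most $k$. Comparing $\|\cdot\|$ with the sum of absolute coefficients, one component at a time, gives $\|f\circ\psi\|\le(2d)^{C_\ell}R$. Part 1 now follows from (2). Part 3 follows from $|f(z)|\le2R(1+|z|)^\ell$ and the standard moment bound $(\mathbb E|Z|^j)^{1/j}\le Cj\sqrt d$.

For part 2, let $F\in\mathcal P_k$ and $G=\Pi\circ F\circ f$. This is a polynomial map of degree at most $k\ell$, with $|G(Z)|\le|F(X)|$. By cyclicity of the trace,
$$\beta(g_*,F)=\mathbb E\operatorname{tr}\big(G'(Z)\psi'(Z)\big).$$

In the Stiefel case the trace is the tangential divergence of $G$. Its mean is $-\mathbb E\langle G,\mathbf H\rangle$, where $\mathbf H=\sum_i\psi''(Z)(e_i,e_i)$ is the mean curvature vector and $(e_i)$ is an orthonormal tangent basis. Since $|\mathbf H|\le3d$, we get $|\beta(g_*,F)|\le3d\|F\|_\mu$.

In the log-concave case we claim that every polynomial $q$ of degree at most $j$ and every unit vector $e$ satisfy
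$$|\mathbb E\,\partial_eq(Z)|\le Cj^2d\ \mathbb E|q(Z)|. \tag{12}$$
An isotropic log-concave density $\rho$ satisfies $\sup\rho\le e^{Cd}\rho(a)$ for all $|a|\le1/9$ (Lovász and Vempala, 2007, Theorem 5.14). By log-concavity,
$$\rho\big((1-t)y+ta\big)\ge e^{-Cdt}\rho(y).$$
Hence, for $0\le t\le1/(2d)$, the density of $(1-t)Z+ta$ is at most $C\rho$. On this interval the polynomial $u(t)=\mathbb E\,q((1-t)Z+ta)$, of degree at most $j$, is therefore bounded by $C\,\mathbb E|q(Z)|$. Markov's inequality for polynomials gives
$$|\mathbb E\langle\nabla q(Z),a-Z\rangle|=|u'(0)|\le Cj^2d\ \mathbb E|q(Z)|.$$
Subtracting the cases $a=\pm e/9$ proves (12). Summing over the components of $G$ yields $|\beta(g_*,F)|\le C(k\ell)^2d^{3/2}\|F\|_\mu$. ∎

## E. Proof of Theorem 4

We use the second-moment method for spiked models (see Perry et al., 2018) and moment matching (see Wu and Yang, 2020). A test that is correct with probability $3/4$ under two hypotheses requires total variation distance at least $1/2$, and hence $\chi^2\ge1$.

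In both constructions $X=(Z,X_2)$, where $Z\sim N(0,I_d)$ is independent of $X_2$ and $|X_2|\le1$. Thus part 3 holds. The retraction is the identity on the first factor. This factor contributes at most $\sqrt d$ to the norm in part 1 and, by integration by parts, at most $\sqrt d$ to the constant in part 2.

**First bound.** Let $X_2=0$, or let $X_2=\xi u$. Here $u\in\mathbb R^{D-d}$ is a unit vector and $\xi$ is uniform on $[-r,r]$ with $r=2/B$. The retractions are orthogonal projections, and parts 1 and 4 are immediate. By the Legendre expansion, a polynomial $q$ of degree at most $k$ satisfies
$$|\mathbb Eq'(\xi)|=\frac{|q(r)-q(-r)|}{2r}\le\frac{k+1}r\big(\mathbb Eq(\xi)^2\big)^{1/2}.$$
Since $\sqrt d+(k+1)B/2\le B^3$, part 2 holds.

Draw $u$ once, with independent uniform coordinates $\pm(D-d)^{-1/2}$. Let tildes denote independent copies. By Hoeffding's lemma, applied first to the $\xi_i\tilde\xi_i$ and then to $\langle u,\tilde u\rangle$,
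$$1+\chi^2=\mathbb E\exp\Big(\frac{\langle u,\tilde u\rangle}{\sigma^2}\sum_{i\le n}\xi_i\tilde\xi_i\Big)\le\mathbb E\exp\frac{nr^4\langle u,\tilde u\rangle^2}{2\sigma^4}\le\Big(1-\frac{nr^4}{\sigma^4(D-d)}\Big)^{-1/2},$$
provided that the last bracket is positive. So $\chi^2\ge1$ forces $n\ge cB^4\sigma^4D$.

**Second bound.** Let $X_2$ lie in a coordinate plane, identified with $\mathbb C$. Under one hypothesis it is uniform on the circle of radius $r$. Under the other it is uniform on $r$ times the $(k+1)$-th roots of unity. For $r=1$, the maps
$$\frac{z(3-|z|^2)}2\qquad\text{and}\qquad\frac{kz(2-|z|^2)+\bar z^k}{k+1}$$
are retractions onto these sets. The second fixes every root and has zero derivative there.

Both maps have norm at most $(C\sqrt k)^k$, because $\|\bar z^k\|^2=2^kk!$. Rescaling to radius $r\le1$ multiplies the norms by at most $r^{1-k}$. Thus part 1 holds for $r=C_1\sqrt k/B$ with $C_1$ large, and the hypothesis on $B$ ensures $r\le1$. The second factor contributes at most $1/r\le B$ to part 2. Part 4 holds because $r^2/2\ge B^{-2}$.

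The two laws of $X_2$ have equal moments up to order $k$. Let $\Delta_j$ be the difference of their $j$-th moment tensors. Let $p_0,p_1$ be the two noisy densities in the plane, and let $\varphi$ be the density of the noise. Both laws are centered and $r\le\sigma$, so Jensen's inequality gives $p_0\ge e^{-1/2}\varphi$. For one sample, therefore,
$$\chi^2\le e^{1/2}\int\frac{(p_1-p_0)^2}\varphi=e^{1/2}\sum_{j>k}\frac{|\Delta_j|^2}{j!\,\sigma^{2j}}\le\frac{C(r/\sigma)^{2k+2}}{(k+1)!}\le\Big(\frac C{B\sigma}\Big)^{2k+2}.$$
A successful test needs $(1+\chi^2)^n\ge2$, which gives the claim. ∎

## F. Proof of Theorem 5

The two manifolds are the components of the space of flat $SO(3)$ connections on a discretized projective plane. The noise analysis is an erasure and percolation argument of the kind used for group synchronization (Abbe et al., 2018).

**The manifolds.** Divide the surface of $[-L,L]^3$ into unit squares. The resulting graph has a vertex set $\mathcal V$ of size $24L^2+2$, maximum degree four, and $96L^2$ oriented edges. Attach a $3\times3$ matrix $x_{vw}$ to each oriented edge, giving $D=864L^2$ coordinates. Let $F=0$ be the system
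$$x_{vw}^\top x_{vw}=I,\quad\operatorname{cof}x_{vw}=x_{vw},\quad x_{wv}=x_{vw}^\top,\quad x_{-v,-w}=x_{vw},\quad x_{vw}x_{wy}=x_{vz}x_{zy},$$
where the last equation is imposed for each square $vwyz$. The first two equations say that $x_{vw}\in SO(3)$. In particular $|x|^2=D/3$.

The surface is simply connected, so every solution has the form $x_{vw}=q_v^\top q_w$ for some $q:\mathcal V\to SO(3)$. This $q$ is unique up to left multiplication by a constant. The fourth equation says that $q_{-v}=sq_v$ for a constant $s$, and then $s^2=I$. Left multiplication conjugates $s$, so we may take
$$s=s_0=I\qquad\text{or}\qquad s=s_1=\operatorname{diag}(1,-1,-1).$$
Let $M_i$ be the set of solutions with $s=s_i$. The product of the matrices along a path from $v$ to $-v$ is conjugate to $s$. Thus the two sets are disjoint, and one noiseless sample distinguishes them.

The group of maps $o:\mathcal V\to SO(3)$ with $o_{-v}=o_v$ acts by the linear isometries $x_{vw}\mapsto o_v^\top x_{vw}o_w$. It is compact and connected, has dimension $36L^2+3$, and is transitive on each $M_i$. The stabilizer of a point is isomorphic to the centralizer of $s_i$, which has dimension $3$ or $1$. So $M_0$ and $M_1$ are compact connected manifolds of dimensions $d$ and $d+2$. Their uniform laws arise by choosing $q_v$ independently from Haar measure at one vertex of each antipodal pair.

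**Conditioning.** Fix $x\in M_i$. Write an ambient vector $u$ as $u_{vw}=q_v^\top a_{vw}q_w$, and let $\epsilon=|F'(x)u|$. By the linearized equations, each of
$$a_{vw}+a_{vw}^\top,\qquad a_{wv}-a_{vw}^\top,\qquad s\,a_{-v,-w}\,s-a_{vw},\qquad a_{vw}+a_{wy}-a_{vz}-a_{zy}$$
has norm at most $\epsilon$. Every simple cycle bounds a union of squares, so the sum of $a$ around it has norm at most $CL^2\epsilon$. Summing $a$ along a spanning tree therefore gives matrices $\xi_v$ with
$$|a_{vw}-(\xi_w-\xi_v)|\le CL^2\epsilon\quad\text{on every edge}.$$

Replace $\xi_v$ by its skew-symmetric part, and then by $(\xi_v+s\xi_{-v}s)/2$. The last bound survives with a larger $C$. Now $e^{t\xi_v}q_v$ defines a curve in $M_i$ whose velocity has entries $q_v^\top(\xi_w-\xi_v)q_w$. Hence
$$\operatorname{dist}(u,T_xM_i)\le CL^3|F'(x)u|,$$
which is the stated bound on normal vectors.

The map $F$ is quadratic, with boundedly many terms per equation and boundedly many equations per variable. So $|F'(x)(\tilde x-x)|\le C|\tilde x-x|^2$ for $x,\tilde x\in M_i$. By Federer (1959, Theorem 4.18), the reach is at least $\tau$ whenever $\operatorname{dist}(\tilde x-x,T_xM_i)\le|\tilde x-x|^2/(2\tau)$ for all such pairs. This gives reach at least $cL^{-3}$.

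**Noise.** Group the oriented edges into classes of four under reversal and the antipodal map. The noiseless content of a class is a vector of norm $\sqrt{12}$ in $\mathbb R^{36}$. Consider the pointwise infimum of the noise densities centered at all vectors of this norm. It has mass $1-p$, where $p\to0$ as $\sigma\to\infty$.

The noisy observation can therefore be simulated, by the same rule under both hypotheses, from an experiment that reveals each class independently with probability $p$ and erases it otherwise. An erased class is drawn from the normalized infimum, and a revealed class from the normalized remainder. Choose $\sigma_0$ so that $p\le1/208$ for $\sigma\ge\sigma_0$.

Suppose that no path of revealed edges joins a vertex to its antipode. Then the components of the revealed graph come in disjoint antipodal pairs. Choose one component from each pair. Under either hypothesis, the $q_v$ on the chosen components are independent and Haar distributed, and they determine all revealed matrices by the same formula. So the two conditional laws coincide.

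Antipodal vertices are at least $2L$ steps apart. A self-avoiding path joining two of them thus begins with $L$ edges from distinct classes. The probability that such a path is revealed is at most
$$|\mathcal V|(4p)^L\le26^L(4p)^L\le2^{-L}.$$
The total variation distance between the two laws of $n$ noisy samples is therefore at most $n2^{-L}$. It reaches $1/2$ only if $n\ge2^{L-1}$. ∎
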